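\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\wC}{\mathrm{wC}}
\newcommand{\wMM}{\mathrm{wMM}}
\newcommand{\wD}{\mathrm{wD}}
\newcommand{\wDr}{\mathrm{wDr}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\title[Duality for weak centroids]{A short proof of the multi-marginal duality for weak centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49Q22, 60G42, 46A22}
\keywords{Weak optimal transport, Convex order, Multi-marginal optimal transport, Hahn--Banach theorem}

\begin{document}

\begin{abstract}
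We give a short proof of Krannich's duality theorem for multi-marginal transport with convex order constraints on the marginals. The dual value is a superlinear function of the cost, and any linear functional that supports it is an optimal plan. A Lipschitz envelope then yields dual maximizers, with no assumption of absolute continuity. We also prove the link with the weak centroid problem directly. Two examples show that the original statements of this link and of the continuity of the maximizers have to be amended.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{From weak centroids to convex order constraints}
Fix a non-empty compact convex set $\Omega\subset\RR^d$ and $p\in(1,\infty)$. Gozlan, Roberto, Samson and Tetali \cite{GRST} introduced \textit{weak optimal transport}. For the \textit{barycentric cost} and $\alpha,\beta\in\mathcal P(\Omega)$, it reads
\begin{gather}\label{Tp}
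\mathcal T_p(\beta|\alpha)\coloneqq\inf_{U\sim\alpha,\ V\sim\beta}\EE\big|U-\EE[V|U]\big|^p .
\end{gather}
This quantity is closely tied to the following order.

\begin{definition}
Two compactly supported probability measures are in \textit{convex order}, written $\eta\cx\mu$, if $\int\psi\dd\eta\leq\int\psi\dd\mu$ for every convex $\psi:\RR^d\to\RR$.
\end{definition}

\begin{thm}[Strassen \cite{Strassen}]\label{strassen}
For such measures, $\eta\cx\mu$ if and only if there are random variables $U\sim\eta$ and $V\sim\mu$ with $\EE[V|U]=U$.
\end{thm}

Gozlan and Juillet \cite{GJ} and Alfonsi, Corbetta and Jourdain \cite{ACJ} identified $\mathcal T_p$ as the cost of a Wasserstein projection in convex order. Kim and Ruan \cite{KR} obtained dual problems for such projections from the Fenchel--Rockafellar theorem.

Now fix integers $N\geq1$ and $0\leq M\leq N$, measures $\mu_1,\dots,\mu_N\in\mathcal P(\Omega)$ and weights $\lambda_i>0$ with sum $1$. Building on \cite{AC,CTF}, Krannich \cite{K} posed the \textit{weak centroid problem}
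\begin{gather}\label{wC}
\wC\coloneqq\inf_{\nu\in\mathcal P(\Omega)}F(\nu),\qquad
F(\nu)\coloneqq\sum_{i\leq M}\lambda_i\mathcal T_p(\nu|\mu_i)+\sum_{i>M}\lambda_i\mathcal T_p(\mu_i|\nu).
\end{gather}
As for classical centroids \cite{CE,CMN}, there is an associated multi-marginal problem, with cost
\begin{gather}\label{cbar}
\bar c(x_1,\dots,x_N)\coloneqq\min_{z\in\Omega}\sum_{i=1}^N\lambda_i|x_i-z|^p .
\end{gather}
The main theorem of \cite{K} is a duality formula for this multi-marginal problem. Our aim is to prove it more simply.

\subsection{Notation, contributions and plan}
Let $\pi_i:\Omega^N\to\Omega$ be the coordinate maps. The admissible plans form the set
\begin{gather*}
\Gamma\coloneqq\big\{\gamma\in\mathcal P(\Omega^N):\ \mu_i\cx\pi_{i\#}\gamma\text{ for }i\leq M,\ \ \pi_{i\#}\gamma\cx\mu_i\text{ for }i>M\big\}.
\end{gather*}
For a tuple of functions $\varphi=(\varphi_1,\dots,\varphi_N)$ we write
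\begin{gather*}
{\oplus}\varphi(x)\coloneqq\sum_{i=1}^N\varphi_i(x_i),\qquad J(\varphi)\coloneqq\sum_{i=1}^N\int\varphi_i\dd\mu_i .
\end{gather*}
Let $K_i\coloneqq\operatorname{conv}(\operatorname{supp}\mu_i)$. A cost $c\in C(\Omega^N)$ determines two classes of tuples. In both, $\varphi_1,\dots,\varphi_M$ are continuous convex functions on $\Omega$.
\begin{itemize}
\item In $\mathcal A_c$, the $\varphi_i$ with $i>M$ are continuous concave functions on $\Omega$, and ${\oplus}\varphi\leq c$ on $\Omega^N$.
\item In $\mathcal B_c$, the $\varphi_i$ with $i>M$ are upper semicontinuous, concave, $\mu_i$-integrable functions $K_i\to[-\infty,\infty)$, and ${\oplus}\varphi\leq c$ on $\Omega^M\times K_{M+1}\times\dots\times K_N$.
\end{itemize}
The multi-marginal problem, its dual and its relaxed dual are
\begin{gather*}
\wMM(c)\coloneqq\inf_{\gamma\in\Gamma}\int c\dd\gamma,\qquad
\wD(c)\coloneqq\sup_{\mathcal A_c}J,\qquad
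\wDr(c)\coloneqq\sup_{\mathcal B_c}J .
\end{gather*}

\begin{thm}[{\cite[Thm 3.3]{K}}]\label{source}
$\wMM(\bar c)=\wD(\bar c)=\wDr(\bar c)$.
\end{thm}

Section 2 recalls one elementary lemma, and Section 3 proves Theorem \ref{source} for every continuous cost (Theorem \ref{duality}). The proof in \cite{K}, the only one we know of, applies the Fenchel--Rockafellar theorem to two extended-valued functionals and an operator. It checks a qualification condition, computes an adjoint and two conjugates, and then excludes signed measures. The existence of an optimal plan is proved separately, by compactness. We need none of these steps. We let the cost vary and apply the Hahn--Banach extension theorem once, to $\wD$ itself. The extension is the optimal plan. For prescribed marginals this use of Hahn--Banach is classical, see Strassen \cite{Strassen} and Edwards \cite{Edwards}. It carries over because it only requires the potentials to form a convex cone that contains the constants.

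Section 3 also treats dual attainment, which has the longest proof in \cite{K}. There the concave potentials are controlled through the convex cores of \cite{CM}, local bounds and an extension to $\partial K_i$, assuming that $\mu_{M+1},\dots,\mu_N$ are absolutely continuous. We observe instead that a concave potential can be replaced by its Lipschitz envelope, which is larger, still concave and still admissible. Arzel\`a--Ascoli then applies on all of $\Omega$, for arbitrary measures (Theorem \ref{attainment}). For two marginals and costs of the form $h(x-y)$, Lipschitz dual optimizers are known from \cite{GJ} and from Ruan \cite[Thm 4, Cor 1]{Ruan}.

Section 4 returns to \eqref{wC}. The formula and the proof of \cite[Thm 3.3]{K} concern $\wMM$, but its wording also mentions $\wC$, and \cite[Prop 3.2]{K} asserts that $\wC=\wMM(\bar c)$. We prove this for $M\leq1$. We prove it for all $M$ when the plans may live on a larger domain.

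The appendix explains the two places where our statements differ from those of \cite{K}. For $M=2$ the identity $\wC=\wMM(\bar c)$ can fail on $\Omega$ itself. For $d=3$ there may be no maximizer whose convex potentials are continuous, contrary to \cite[Lma 3.4]{K}. Neither example affects Theorem \ref{source}.

\section{Basics about Lipschitz envelopes}

Let $\varphi:\Omega\to[-\infty,\infty)$ be upper semicontinuous and not identically $-\infty$. For $k\geq0$, its Pasch--Hausdorff envelope (see \cite[Ex 9.11]{RW}) is
\begin{gather*}
E_k\varphi(x)\coloneqq\max_{y\in\Omega}\big\{\varphi(y)-k|x-y|\big\},\qquad x\in\RR^d .
\end{gather*}

\begin{lma}\label{envelope}
The function $E_k\varphi$ is finite and $k$-Lipschitz, and $E_k\varphi\geq\varphi$ on $\Omega$. If $\varphi$ is concave, then so is $E_k\varphi$, and
\begin{gather}\label{order}
\int\varphi\dd\mu\leq\int\varphi\dd\eta\qquad\text{whenever }\eta\cx\mu\text{ in }\mathcal P(\Omega).
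\end{gather}
\end{lma}

\begin{proof}
The first sentence is immediate from the definition. Maximizing a jointly concave function over $y\in\Omega$ leaves a concave function of $x$. So \eqref{order} holds for $E_k\varphi$ by the definition of $\cx$. For $x\in\Omega$ and $r>0$,
\begin{gather*}
E_k\varphi(x)\leq\max\Big\{\sup_{y\in\Omega,\,|y-x|\leq r}\varphi(y),\ \max\varphi-kr\Big\}.
\end{gather*}
By upper semicontinuity, $E_k\varphi\downarrow\varphi$ on $\Omega$ as $k\to\infty$. Monotone convergence gives \eqref{order}.
\end{proof}

\section{Multi-marginal duality and attainment}

A real-valued function $D$ on a real vector space is \textit{superlinear} if $D(f+g)\geq D(f)+D(g)$ and $D(tf)=tD(f)$ for $t\geq0$. We use two textbook theorems. By Hahn--Banach, a linear functional that dominates $D$ on a subspace has a linear extension that dominates $D$ everywhere. By Riesz, a positive linear functional $\ell$ on $C(\Omega^N)$ with $\ell(1)=1$ is integration against a probability measure.

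\begin{thm}\label{duality}
For every $c\in C(\Omega^N)$,
\begin{gather*}
\wMM(c)=\wD(c)=\wDr(c),
\end{gather*}
and $\wMM(c)$ is attained.
\end{thm}

\begin{proof}
Let $\gamma\in\Gamma$ and $\varphi\in\mathcal B_c$. For $i>M$, set $\varphi_i=-\infty$ on $\Omega\setminus K_i$, so that ${\oplus}\varphi\leq c$ everywhere. Applying \eqref{order} to $-\varphi_i$ for $i\leq M$ and to $\varphi_i$ for $i>M$ gives
\begin{gather}\label{weak}
J(\varphi)\leq\int{\oplus}\varphi\dd\gamma\leq\int c\dd\gamma .
\end{gather}
Elements of $\mathcal A_c$ restrict to elements of $\mathcal B_c$, so $\wD(c)\leq\wDr(c)\leq\wMM(c)$.

For the converse, regard $\wD$ as a function on $C(\Omega^N)$. We have
\begin{gather*}
\min f\leq\wD(f)\leq\max f .
\end{gather*}
For the lower bound take $\varphi=(\min f,0,\dots,0)$. For the upper bound integrate ${\oplus}\varphi\leq f$ against $\mu_1\otimes\dots\otimes\mu_N$. Moreover $\mathcal A_f+\mathcal A_g\subset\mathcal A_{f+g}$, and $t\mathcal A_f=\mathcal A_{tf}$ for $t>0$. Hence $\wD$ is superlinear. In particular $\wD(-c)\leq-\wD(c)$, so $tc\mapsto t\,\wD(c)$ dominates $\wD$ on $\RR c$. Hahn--Banach provides a linear functional $\ell$ on $C(\Omega^N)$ with
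\begin{gather*}
\ell\geq\wD,\qquad\ell(c)=\wD(c).
\end{gather*}
Since $\ell(f)\geq\min f$, the functional $\ell$ is positive, and $f=\pm1$ gives $\ell(1)=1$. So $\ell$ is integration against some $\bar\gamma\in\mathcal P(\Omega^N)$.

Fix $i$, and let $\psi:\RR^d\to\RR$ be convex if $i\leq M$ and concave if $i>M$. The tuple with $\psi$ in position $i$ and zeros elsewhere lies in $\mathcal A_{\psi\circ\pi_i}$. Therefore
\begin{gather*}
\int\psi\dd(\pi_{i\#}\bar\gamma)=\ell(\psi\circ\pi_i)\geq\wD(\psi\circ\pi_i)\geq\int\psi\dd\mu_i .
\end{gather*}
This says that $\bar\gamma\in\Gamma$. Hence $\wMM(c)\leq\int c\dd\bar\gamma=\wD(c)$.
\end{proof}

Taking $c=\bar c$ completes the proof of Theorem \ref{source}.

For dual attainment we assume that
\begin{gather}\label{lip}
|c(x)-c(y)|\leq L\sum_{i=1}^N|x_i-y_i|\qquad\text{for all }x,y\in\Omega^N .
\end{gather}
The cost $\bar c$ satisfies \eqref{lip} with $L=p\operatorname{diam}(\Omega)^{p-1}$, because each function under the minimum in \eqref{cbar} does. It is also convex, being a partial minimum of a jointly convex function.

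\begin{thm}\label{attainment}
Assume \eqref{lip}. There is a tuple $\bar\varphi$ with ${\oplus}\bar\varphi\leq c$ on $\Omega^N$ and $J(\bar\varphi)=\wD(c)$, such that $\bar\varphi_i$ is convex, bounded and lower semicontinuous for $i\leq M$, and concave and $L$-Lipschitz for $i>M$.
\end{thm}

\begin{proof}
Let $(\varphi^n)\subset\mathcal A_c$ be a maximizing sequence and put $f_i^n\coloneqq E_L\varphi_i^n\geq\varphi_i^n$ on $\Omega$. For $x,y\in\Omega^N$,
\begin{gather*}
\sum_i\big(\varphi_i^n(y_i)-L|x_i-y_i|\big)\leq c(y)-L\sum_i|x_i-y_i|\leq c(x).
\end{gather*}
Maximizing over $y$ gives ${\oplus}f^n\leq c$. After adding constants with sum zero to the $\varphi_i^n$, we may assume that $\int f_i^n\dd\mu_i=J(f^n)/N$ for all $i$. These numbers are bounded, since $J(\varphi^n)\leq J(f^n)\leq\max c$. The $f_i^n$ are $L$-Lipschitz, so Arzel\`a--Ascoli gives a subsequence and $L$-Lipschitz functions $f_i$ with
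\begin{gather*}
\varepsilon_n\coloneqq\max_i\|f_i^n-f_i\|_\infty\to0,\qquad{\oplus}f\leq c .
\end{gather*}

For $i>M$ let $\bar\varphi_i\coloneqq f_i$, which is concave by Lemma \ref{envelope}. For $i\leq M$ let $\bar\varphi_i$ be the largest convex minorant of $f_i$ on $\Omega$. The largest convex minorant of a continuous function on a compact convex set is bounded and lower semicontinuous \cite[Cor 17.2.1]{R}. In both cases
\begin{gather*}
\varphi_i^n-\varepsilon_n\leq\bar\varphi_i\leq f_i .
\end{gather*}
Thus ${\oplus}\bar\varphi\leq c$ and $J(\bar\varphi)\geq\wD(c)$. The proof of \eqref{weak} used only semicontinuity, so also $J(\bar\varphi)\leq\wMM(c)=\wD(c)$.
\end{proof}

\begin{rmk}\label{continuity}
In each of the following cases one can take $\bar\varphi\in\mathcal A_c$, so that both $\wD(c)$ and $\wDr(c)$ are attained.

(a) \textit{$M=0$, or $M=1$ and $c$ is convex.} For $M=0$ there is nothing to show. For $M=1$, replace $\bar\varphi_1$ by
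\begin{gather*}
x_1\mapsto\min_{x_2,\dots,x_N\in\Omega}\Big\{c(x)-\sum_{i\geq2}\bar\varphi_i(x_i)\Big\}.
\end{gather*}
This function is convex, $L$-Lipschitz, admissible and at least $\bar\varphi_1$.

(b) \textit{$\Omega$ is a polytope, or $\Omega$ is strictly convex, or $d\leq2$.} We check that $\bar\varphi_i$ is upper semicontinuous at each $x\in\Omega$, for $i\leq M$. If $x$ is extreme, the function equal to $f_i(x)$ at $x$ and to $\min f_i$ elsewhere is a convex minorant of $f_i$. So $\bar\varphi_i$ touches its continuous majorant $f_i$ at $x$, which suffices. If $x$ is not extreme, then in all three cases some polytope is a neighbourhood of $x$ in $\Omega$. A finite convex function on a polytope is upper semicontinuous \cite[Thms 10.2, 20.5]{R}.
\end{rmk}

\section{The weak centroid problem}

Let $Q$ be a compact convex set containing $\Omega+\Omega-\Omega$. Define $\bar c$ on $Q^N$ by \eqref{cbar}, still with $z\in\Omega$. By strict convexity the minimizing point $z=\bar T(x)$ is unique, and hence continuous in $x$. Let $\Gamma_Q$ and $\wMM_Q$ be defined like $\Gamma$ and $\wMM$, but with plans on $Q^N$.

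\begin{prop}\label{centroid}
We have $\wC=\wMM_Q(\bar c)$. The minimizers of \eqref{wC} are exactly the measures $\bar T_\#\bar\gamma$ with $\bar\gamma$ optimal for $\wMM_Q(\bar c)$. If $M\leq1$, then also $\wC=\wMM(\bar c)$.
\end{prop}

The substitutions \eqref{Y} below are those behind the projection theorems of \cite{ACJ,GJ}.

\begin{proof}
Let $Y\sim\gamma\in\Gamma_Q$ and $Z\coloneqq\bar T(Y)$. By Theorem \ref{strassen} and gluing along $Y_i$, there are $X_i\sim\mu_i$ with $\EE[Y_i|X_i]=X_i$ for $i\leq M$ and $\EE[X_i|Y]=Y_i$ for $i>M$. Then
\begin{align*}
X_i-\EE[Z|X_i]&=\EE[Y_i-Z|X_i]&&(i\leq M),\\
\EE[X_i|Z]-Z&=\EE[Y_i-Z|Z]&&(i>M).
\end{align*}
Jensen's inequality gives
\begin{gather}\label{one}
F(\bar T_\#\gamma)\leq\sum_i\lambda_i\EE|Y_i-Z|^p=\int\bar c\dd\gamma .
\end{gather}

For the converse, note that the infimum in \eqref{Tp} is attained. Indeed, the $p$-th root of the cost is the supremum of $\EE[h(U)\cdot(U-V)]$ over continuous $h:\Omega\to\RR^d$ in the unit ball of $L^{p/(p-1)}(\alpha)$. It is therefore lower semicontinuous on the compact set of couplings. Given $\nu\in\mathcal P(\Omega)$, glue optimal couplings for the $N$ terms of $F(\nu)$ along $Z\sim\nu$, with $X_i\sim\mu_i$. Put
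\begin{gather}\label{Y}
Y_i\coloneqq X_i+Z-\EE[Z|X_i]\quad(i\leq M),\qquad Y_i\coloneqq\EE[X_i|Z]\quad(i>M).
\end{gather}
Then $Y\in Q^N$, and $\EE[Y_i|X_i]=X_i$ for $i\leq M$. By Jensen's inequality the law $\gamma$ of $Y$ lies in $\Gamma_Q$. Moreover
\begin{gather}\label{two}
\int\bar c\dd\gamma\leq\sum_i\lambda_i\EE|Y_i-Z|^p=F(\nu),
\end{gather}
with equality only if $Z=\bar T(Y)$ almost surely. Together, \eqref{one} and \eqref{two} prove the first two claims.

Since $\Gamma\subset\Gamma_Q$, we always have $\wC\leq\wMM(\bar c)$. If $M=0$, the plan in \eqref{two} already lies in $\Gamma$. If $M=1$, replace $Y$ by $\EE[Y|X_1]$. Its first component is $X_1$, and the others are iterated conditional expectations of the $X_i$. So its law lies in $\Gamma$. As $\bar c$ is convex, its cost is still at most $F(\nu)$.
\end{proof}

In particular, take $Q$ to be a cube and apply Section 3 on $Q$. The centroid problem, the multi-marginal problem and both duals then have the same value, and all four are attained, for every $M$ and all $\mu_1,\dots,\mu_N$.

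\section{Appendix}

In both examples $p=2$, $M=N=2$ and $\lambda_1=\lambda_2=\frac12$, so that $\bar c(x,y)=\frac14|x-y|^2$ on $\Omega^2$.

\subsection{The domain has to be enlarged}
Let $\Omega=[-1,1]$, $\mu_1=\delta_1$ and $\mu_2=\frac12(\delta_{-1}+\delta_1)$. Testing with $\pm x$ and $x^2$ shows that the only measure on $\Omega$ dominating $\mu_i$ is $\mu_i$ itself. Hence $\wMM(\bar c)=\frac12$.

For $\nu=\frac12(\delta_0+\delta_1)$ we have $\mathcal T_2(\nu|\mu_1)=\frac14$. Sending $-1\mapsto0$ and $1\mapsto1$ gives $\mathcal T_2(\nu|\mu_2)\leq\frac12$. Thus
\begin{gather*}
\wC\leq\tfrac38<\tfrac12=\wMM(\bar c).
\end{gather*}
The reason is that the forward projection of \cite{ACJ} is taken among measures on $\RR^d$ and may leave $\Omega$. This dependence on the domain is pointed out in \cite[Sec 2.2]{KR}.

\subsection{Continuous maximizers need not exist}
This example is modelled on Kruskal's discontinuous convex envelope \cite{Kruskal}. In $\RR^3$, let $e=(0,0,1)$, let $S$ be a circle through $0$ in the plane $e^\perp$, and let $\sigma$ be the uniform probability measure on $S$. Put
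\begin{gather*}
\Omega=\operatorname{conv}(S\cup\{\pm e\}),\qquad\mu_1=\tfrac12(\delta_0+\sigma),\qquad\mu_2=\tfrac12(\delta_e+\delta_{-e}).
\end{gather*}
For $x\in S$ we have $\bar c(x,\pm e)=g(x)\coloneqq\frac14(1+|x|^2)$.

The points $\pm e$ are extreme in $\Omega$. So are the points of $S\setminus\{0\}$, as one sees by projecting onto $e^\perp$. A probability measure on $\Omega$ whose mean is an extreme point is a Dirac mass. By Theorem \ref{strassen}, every $\gamma\in\Gamma$ therefore satisfies $\pi_{2\#}\gamma=\mu_2$, and $\pi_{1\#}\gamma(A)\geq\frac12\sigma(A)$ for all Borel sets $A$. Hence $\wMM(\bar c)\geq\frac12\int g\dd\sigma$.

Now let $\varphi\in\mathcal A_{\bar c}=\mathcal B_{\bar c}$, normalized so that $\varphi_2(e)+\varphi_2(-e)=0$. Averaging the constraints at $(x,e)$ and $(x,-e)$ gives $\varphi_1\leq g$ on $S$. Convexity and the constraints at $(e,e)$ and $(-e,-e)$ give
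\begin{gather*}
\varphi_1(0)\leq\tfrac12\big(\varphi_1(e)+\varphi_1(-e)\big)\leq0<g(0).
\end{gather*}
By continuity, $\varphi_1<g$ on an arc of $S$. Consequently
\begin{gather*}
J(\varphi)=\tfrac12\varphi_1(0)+\tfrac12\int\varphi_1\dd\sigma<\tfrac12\int g\dd\sigma\leq\wMM(\bar c)=\wDr(\bar c).
\end{gather*}
So $\mathcal B_{\bar c}$ contains no maximizer, although the absolute continuity hypothesis of \cite[Lma 3.4]{K} is void for $M=N$. Lower semicontinuity in Theorem \ref{attainment} therefore cannot be improved to continuity for general $\Omega$.

\end{document}
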